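\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{setting}[theorem]{MP Setting}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bb}[1]{\mathbf{#1}}
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\dotp}{\mathtt{dot}}
\newcommand{\dott}{\mathtt{dot2}}
\newcommand{\sz}[1]{\langle #1\rangle}
\newcommand{\sign}{\operatorname{sign}}

\title{Sharper Rounding Error Bounds for Mixed Precision\\ Householder QR via Split Panels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that all data are stored with unit round-off $u_l$ and that only inner products are accumulated with a smaller unit round-off $u_h$. Yang, Fox, and Sanders bounded the columnwise error of Householder QR on an $m$-by-$n$ matrix in this setting by $\cO(nu_l+nmu_h)$. In the same arithmetic, we give a Householder algorithm with error $\cO(Nu_l+nu_l^2+\sqrt{nN}\,mu_h)$ that uses $1+\cO(1/N)$ times as many operations, where $N$ is the number of column panels chosen by the user. The bound is deterministic and holds for any rank, provided that it is below an absolute constant and no underflow or overflow occurs. We also show that the standard algorithm, with recursive summation in a format such as fp32, attains both terms of the earlier bound when $n\ge34$, $m\ge3n$, and that bound is small.
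\end{abstract}

\section{Introduction}\label{sec:intro}
Current accelerators multiply low precision numbers and add the products in a higher precision. An algorithm that keeps all of its data in the low precision saves memory on such hardware, but it commits a large rounding error whenever it stores an intermediate result. For the Householder (HH) QR factorization of an $m$-by-$n$ matrix, a column is stored up to $n$ times.

This count is visible in the known bounds. Wilkinson \cite{Wilkinson} showed that the error grows at most linearly with the number of reflections when inner products are accumulated in extended precision. Yang, Fox, and Sanders \cite[Theorem 4.1]{YFS} kept track of both unit round-offs and obtained a columnwise error of order
\begin{equation}\label{eq:old}
nu_l+nmu_h .
\end{equation}
Later work retains a power of $n$ in front of the storage precision. Benner, K\"ohler, Liu, and Oktay \cite{BKLO} raise the precision of the norm evaluations only, and their bounds have the form of the uniform precision ones. Connolly and Higham \cite{CH} reduce the uniform precision bound from order $mnu$ to order $\sqrt{mn}\,u$, with high probability and under assumptions on the rounding errors. He, Chae, and Ryu \cite{HCR} obtain a backward error of about $2nu$ for a compensated Givens factorization of a square matrix. A low precision term without the factor $n$ is stated in \cite{YFS} for algorithms that hold the matrix, or a whole panel of it, in high precision.

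We improve both terms of \eqref{eq:old} without leaving the arithmetic in which it was proved. Our algorithm, {\tt mpSQR}, works with $N$ panels of columns. Barring underflow and overflow, its columnwise error is at most $\varepsilon+\varepsilon^2$ whenever
\[
\varepsilon=14(N+1)u_l+C\bigl(nu_l^2+\sqrt{nN}\,mu_h\bigr)\le1,
\]
where $C$ is an absolute constant (Theorem~\ref{thm:main}). It takes $1+\cO(1/N)$ times the operations of the standard algorithm. Thus, for any fixed percentage of extra work, the first-order term in $u_l$ no longer depends on the dimensions, and the term in $u_h$ shrinks by a factor of order $\sqrt n$. The term $nu_l^2$ is below $u_l$ whenever \eqref{eq:old} is below one. A change of algorithm is necessary: under the hypotheses of Theorem~\ref{thm:lower}, the standard algorithm attains \eqref{eq:old} on matrices with orthogonal columns.

We split each panel into a square head and a rectangular tail. The HH vectors that eliminate the tail then have a block representation whose factors have 2-norm at most $2$, so all of these reflections can be applied for the rounding cost of about one. Only small square blocks and short work arrays need two low precision words per entry.

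Several ingredients are known. We use the block representation of \cite{Walker,Puglisi,Joffrain}, and HH vectors of the shape that occurs in the analysis of Gram--Schmidt \cite{BP,Paige} and in tiled QR \cite{DGHL}. He and Shao \cite{HS} also factor a leading square block in order to control the conditioning of a block reflector. Lopez and Mary \cite{LM} use a left-looking order, with high precision buffers, to limit storage errors in LU factorization. Two-word arithmetic goes back to \cite{Dekker}; see \cite{FHLMM} for its use on mixed precision hardware. Our contribution is the combination of these tools and its error analysis, together with the worst-case examples.

Section~\ref{sec:background} fixes the arithmetic, Section~\ref{sec:algo} presents the algorithms, Section~\ref{sec:analysis} proves the new bound, and Section~\ref{sec:examples} gives the examples.

\section{Background: Inner products in one and two words}\label{sec:background}
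We write $\bb{x}[i]$ and $\bb{A}[i,j]$ for entries, $\bb{e}_i$ for the cardinal vectors, and $\|\cdot\|$ for the 2-norm. The symbol $\cO(t)$ stands for a scalar or vector whose norm is at most an absolute constant times $t$. Table~\ref{tab:notation} lists the main parameters.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|}
\hline
Symbol & Meaning\\ \hline
$m\ge n$ & Numbers of rows and columns of $\bb{A}$\\
$r$, $N=\lceil n/r\rceil$ & Panel width ($1\le r\le n$) and number of panels\\
$\mu=u_l^2+\sqrt m\,u_h$ & Accuracy of a two-word inner product\\
$\omega_r=ru_l^2+\sqrt r\,mu_h$ & Remainder term for one panel\\
$F=2mn^2-\frac23n^3$ & Leading operation count of HH QR for each factor\\ \hline
\end{tabular}
\caption{Notation.}\label{tab:notation}
\end{table}

Since $1\le r\le m$,
\begin{equation}\label{eq:omega}
u_l^2+mu_h\le\omega_r,\qquad r\mu\le\omega_r,\qquad r^{3/2}u_h\le\omega_r .
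\end{equation}
In the lemmas on rounding errors we assume that $\omega_r\le c_0$ for a sufficiently small absolute constant $c_0>0$. The hypothesis of Theorem~\ref{thm:main} will imply this.

\subsection{The mixed precision setting}
Let $\F_l\subset\F_h$ be binary floating point systems with rounding to nearest and unit round-offs $u_l$ and $u_h\le u_l^2$. The following is the arithmetic of \cite[Theorem 4.1]{YFS}.

\begin{setting}\label{set:mp}
Every stored number lies in $\F_l$. An inner product of two stored vectors is evaluated by forming the products exactly, adding them in precision $h$, and rounding the sum to $\F_l$. All other operations are performed in precision $l$. No underflow or overflow occurs.
\end{setting}

We write $\fl$ for rounding to $\F_l$, and $\dotp(s)$ for the computed value of a sum of products $s=\sum_{i=1}^px_iy_i$. A term such as $-x$ counts as the product $x\cdot(-1)$. Let $S=\sum_i|x_iy_i|$. For $p=\cO(m)$ and any order of summation, the standard analysis \cite[Chapter 3]{Higham} gives
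\begin{equation}\label{eq:dot}
\dotp(s)=(1+\delta)\bigl(s+\cO(pu_hS)\bigr),\qquad|\delta|\le u_l .
\end{equation}

We combine the errors of successive transformations in the usual way.

\begin{lemma}\label{lem:chain}
Let $\bb{Z}_1,\dots,\bb{Z}_k$ be orthogonal, and let $\|\bb{x}_i-\bb{Z}_i\bb{x}_{i-1}\|\le\tau_i\|\bb{x}_{i-1}\|$ for $i=1:k$. Then
\[
\|\bb{x}_k-\bb{Z}_k\cdots\bb{Z}_1\bb{x}_0\|\le\Bigl(\prod_i(1+\tau_i)-1\Bigr)\|\bb{x}_0\|\le\Bigl(\exp\sum_i\tau_i-1\Bigr)\|\bb{x}_0\| .
\]
\end{lemma}
\begin{proof}
If $E_i$ is the error after $i$ steps, then $E_i\le E_{i-1}+\tau_i(\|\bb{x}_0\|+E_{i-1})$.
\end{proof}

\subsection{Inner products returned as pairs}
A \emph{pair} $x=(x',x'')\in\F_l^2$ has the value $x'+x''$ and the size $\sz{x}=|x'|+|x''|$. In formulas a pair stands for its value. When pairs occur in a sum of products, we multiply out, so that $S$ is obtained by replacing each pair with its size.

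Two inner products produce a pair:
\[
\mathtt{split}(s)=(s',s''),\qquad s'=\dotp(s),\quad s''=\dotp(s-s').
\]
For a sum of $p$ products, define $\dott(s)$ as follows. Divide the products into at most $\lceil\sqrt p\,\rceil$ groups of at most $\lceil\sqrt p\,\rceil$ terms, apply {\tt split} to each group, and apply {\tt split} to the sum of all the resulting words. An empty sum gives $(0,0)$. This is blocked summation \cite[Chapter 3]{Higham} carried out with pairs. It costs $4p+\cO(\sqrt p)$ operations and stays within MP Setting~\ref{set:mp}.

\begin{lemma}\label{lem:dot2}
If $p=\cO(m)$, then $\hat s=(s',s'')=\dott(s)$ satisfies
\[
\hat s=s+\cO(\mu S),\qquad|s'-s|\le u_l|s|+\cO(\mu S),\qquad\sz{\hat s}\le2|s|+\cO(\mu S).
\]
\end{lemma}
\begin{proof}
First consider {\tt split} on a sum of $\cO(\sqrt m)$ products. The second claim follows from \eqref{eq:dot}, and it gives $|s'|=\cO(S)$. Another use of \eqref{eq:dot} gives
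\[
|s''-(s-s')|\le u_l|s-s'|+\cO\bigl(\mu(S+|s'|)\bigr)=\cO(\mu S),
\]
which is the first claim. The third follows from $|s'|+|s''|\le|s|+2|s-s'|+\cO(\mu S)$.

In $\dott$, the words returned by the groups therefore have sum $s+\cO(\mu S)$ and absolute sum $\cO(S)$. There are $\cO(\sqrt m)$ of them, so the first part applies to the final {\tt split}.
\end{proof}

\section{Algorithms and existing error bounds}\label{sec:algo}
We say that thin factors $\hat{\bb{Q}}\in\R^{m\times n}$ and upper triangular $\hat{\bb{R}}\in\R^{n\times n}$ have \emph{columnwise error at most $\eta$} if there is an orthogonal $\bb{Q}\in\R^{m\times m}$ such that, for $j=1:n$,
\begin{equation}\label{eq:def}
\left\|\begin{bmatrix}\hat{\bb{R}}[:,j]\\ \bb{0}\end{bmatrix}-\bb{Q}^\top\bb{A}[:,j]\right\|\le\eta\,\|\bb{A}[:,j]\|,\qquad
\|\hat{\bb{Q}}[:,j]-\bb{Q}[:,j]\|\le\eta .
\end{equation}
The first inequality is a backward error bound, as in \cite[Theorem 19.4]{Higham}. The corresponding Frobenius norm errors are at most $\eta\|\bb{A}\|_F$ and $\sqrt n\,\eta$.

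\subsection{Standard Householder QR ({\tt mpHQR2})}
For $\bb{v}\ne\bb{0}$, let $\bb{P}_{\bb{v}}=\bb{I}-2\bb{v}\bb{v}^\top/\bb{v}^\top\bb{v}$. Given $\bb{x}=[\alpha;\bb{b}]$, the routine {\tt hhvec} returns
\begin{equation}\label{eq:hhvec}
\hat\sigma=-\sign(\alpha)\,\fl\Bigl(\sqrt{\dotp(\bb{x}^\top\bb{x})}\Bigr),\qquad
\hat{\bb{y}}=\fl(\bb{b}/\nu),\quad\text{where }\nu=\fl(\alpha-\hat\sigma).
\end{equation}
Here $\sign(0)=1$, and $\bb{b}$ may be empty. If $\bb{x}=\bb{0}$, it returns $\hat\sigma=0$ and $\hat{\bb{y}}=\bb{0}$.

Step $k$ of {\tt mpHQR2} calls {\tt hhvec} on rows $k:m$ of column $k$ and sets $\hat{\bb{R}}[k,k]=\hat\sigma$, $\bb{v}=[1;\hat{\bb{y}}]$, and $\beta=\fl(-\nu/\hat\sigma)$. It then replaces the same rows $\bb{x}$ of each later column by $\bb{x}-(\beta\,\dotp(\bb{v}^\top\bb{x}))\bb{v}$. The factor $\hat{\bb{Q}}$ is formed by applying the reflections in reverse order. Each factor costs $F+\cO(mn)$ operations. In the form \eqref{eq:def}, the result that we improve reads as follows.

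\begin{theorem}[{\cite[Theorem 4.1]{YFS}}]\label{thm:YFS}
Under MP Setting~\ref{set:mp}, the factors of a full rank matrix computed by {\tt mpHQR2} have columnwise error at most $\tilde\gamma^{(l)}_{10n}+n\tilde\gamma^{(h)}_m$. Here $\tilde\gamma^{(q)}_k=cku_q/(1-cku_q)$ for a small integer $c$, and the bound is assumed to be small.
\end{theorem}

\subsection{A block representation with bounded factors}
Consider a panel with $r$ columns and $r+p$ rows. We call its first $r$ rows the \emph{head} and its last $p\ge0$ rows the \emph{tail}. Column $i$ will be eliminated by two reflections,
\[
\bb{G}_i=\bb{P}_{\bb{g}_i},\qquad\bb{P}_i=\bb{P}_{\bb{v}_i},\qquad\bb{v}_i=\begin{bmatrix}\bb{e}_i\\ \bb{y}_i\end{bmatrix},\quad\bb{y}_i\in\R^p,
\]
where $\bb{g}_i$ is supported in rows $i:r$ and $\bb{g}_i[i]=1$. If $i<j$, then $\bb{g}_j^\top\bb{v}_i=0$, so $\bb{G}_j$ and $\bb{P}_i$ commute. Hence
\begin{equation}\label{eq:X}
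\bb{X}_j:=\bb{P}_j\bb{G}_j\cdots\bb{P}_1\bb{G}_1=\bb{H}_j\bb{U}_j,\qquad
\bb{H}_j:=\bb{P}_j\cdots\bb{P}_1,\quad\bb{U}_j:=\bb{G}_j\cdots\bb{G}_1 .
\end{equation}

The formula in the next lemma is that of \cite{Walker,Puglisi,Joffrain}. The norm bounds rest on the observation, made for unit vectors $\bb{y}_i$ in \cite{BP,Paige}, that the factors can be read off from an orthogonal matrix.

\begin{lemma}\label{lem:bounded}
Let $\bb{V}=[\bb{v}_1\cdots\bb{v}_j]$, and let $\bb{M}\in\R^{j\times j}$ be lower triangular with
\[
\bb{M}[i,i]=d_i:=\tfrac12(1+\bb{y}_i^\top\bb{y}_i),\qquad\bb{M}[i,q]=\bb{y}_i^\top\bb{y}_q\quad(q<i).
\]
Then $\bb{H}_j=\bb{I}-\bb{V}\bb{M}^{-1}\bb{V}^\top$, and each of $\bb{M}^{-1}$, $\bb{V}\bb{M}^{-1}$, and $\bb{M}^{-1}\bb{V}^\top$ has 2-norm at most $2$.
\end{lemma}
\begin{proof}
Write $\bb{H}_i\bb{x}=\bb{H}_{i-1}\bb{x}-z_i\bb{v}_i$. Then
$d_iz_i=\bb{v}_i^\top\bb{H}_{i-1}\bb{x}=\bb{v}_i^\top\bb{x}-\sum_{q<i}(\bb{y}_i^\top\bb{y}_q)z_q$.
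Thus $\bb{M}\bb{z}=\bb{V}^\top\bb{x}$ and $\bb{H}_j\bb{x}=\bb{x}-\bb{V}\bb{z}$. Let $\bb{E}$ consist of the first $j$ columns of the identity. Since $\bb{V}^\top\bb{E}=\bb{I}$, the three matrices equal $\bb{E}^\top(\bb{I}-\bb{H}_j)\bb{E}$, $(\bb{I}-\bb{H}_j)\bb{E}$, and $\bb{E}^\top(\bb{I}-\bb{H}_j)$. Finally, $\|\bb{I}-\bb{H}_j\|\le2$.
\end{proof}

Ordinary HH vectors do not have this property. For $\bb{v}_i=\bb{e}_i-\bb{e}_{i+1}$ and $\bb{x}=\bb{e}_1$, all $j$ coefficients $z_i$ equal one, so the map from $\bb{x}$ to $\bb{z}$ has norm at least $\sqrt j$. This is why we split the panel.

\subsection{Split-panel QR ({\tt mpSQR})}
The vectors $\bb{g}_i$ and $\bb{y}_i$ are stored with one word per entry. From now on, $\bb{G}_i$, $\bb{P}_i$, and $\bb{M}$ denote the \emph{exact} matrices defined by these \emph{stored} vectors. We also store
\begin{equation}\label{eq:data}
\hat d_i=\tfrac12\dotp(1+\bb{y}_i^\top\bb{y}_i),\qquad\hat{\bb{M}}[i,q]=\dott(\bb{y}_i^\top\bb{y}_q)\quad(q<i),
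\end{equation}
and a pair $\hat\beta_i=(\beta',\beta'')$ that approximates $\beta_i=2/\bb{g}_i^\top\bb{g}_i$. The latter comes from one Newton step:
\begin{equation}\label{eq:beta}
\hat c=(c',c'')=\tfrac12\dott(\bb{g}_i^\top\bb{g}_i),\qquad\beta'=\fl(1/c'),\qquad\beta''=\fl\bigl(\beta'\,\dotp(1-\hat c\beta')\bigr).
\end{equation}

The next two routines apply $\bb{U}_j$ and $\bb{H}_j$ to a vector $\bb{x}\in\F_l^{r+p}$. Structural zeros are skipped, and both routines do nothing if $j=0$.

\begin{algorithm}[{\tt head}$(\bb{x},j)$]\label{alg:head}\leavevmode
\begin{enumerate}
\item Regard $\bb{x}[1],\dots,\bb{x}[r]$ as pairs with second word zero.
\item For $i=1:j$, compute $s=\dott(\bb{g}_i^\top\bb{x})$ and $\zeta=\dott(\hat\beta_is)$, and set\\
$\bb{x}[q]\gets\dott(\bb{x}[q]-\zeta\bb{g}_i[q])$ for $q=1:r$.
\item Replace each of the $r$ pairs by the rounded sum of its two words.
\end{enumerate}
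\end{algorithm}

\begin{algorithm}[{\tt tail}$(\bb{x},j)$]\label{alg:tail}\leavevmode
\begin{enumerate}
\item For $i=1:j$, compute
\[
\hat t_i=\dott\Bigl(\sum_{q<i}\hat{\bb{M}}[i,q]z_q\Bigr),\qquad z_i=\fl\bigl(\dotp(\bb{v}_i^\top\bb{x}-\hat t_i)/\hat d_i\bigr).
\]
\item For each row $q$, set $\bb{x}[q]\gets\dotp\bigl(\bb{x}[q]-\sum_{i\le j}\bb{v}_i[q]z_i\bigr)$.
\end{enumerate}
\end{algorithm}

The routines $\mathtt{head}^\top$ and $\mathtt{tail}^\top$ apply $\bb{U}_j^\top$ and $\bb{H}_j^\top$. They run through $i=j,\dots,1$, and in $\mathtt{tail}^\top$ the sum in $\hat t_i$ is $\sum_{i<q\le j}\hat{\bb{M}}[q,i]z_q$.

\begin{algorithm}[{\tt mpSQR}$(\bb{A},r)$]\label{alg:main}
Partition the columns into $N$ panels of width $r$. While panel $k$ is being treated, every column is restricted to rows $(k-1)r+1:m$. If the last panel is narrower, its own width replaces $r$ in the steps below.
\begin{enumerate}
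\item For $k=1:N$:
\begin{enumerate}
\item For $j=1:r$, let $\bb{x}$ be column $j$ of panel $k$, and do the following.
\begin{enumerate}
\item $\bb{x}\gets\mathtt{tail}(\mathtt{head}(\bb{x},j-1),j-1)$.
\item $(\hat\sigma,\hat{\bb{y}})\gets\mathtt{hhvec}(\bb{x}[j:r])$ and $\bb{g}_j[j:r]\gets[1;\hat{\bb{y}}]$.
\item $(\bb{x}[j],\bb{y}_j)\gets\mathtt{hhvec}([\hat\sigma;\bb{x}[r+1:\mathrm{end}]])$ and $\bb{x}[j+1:\mathrm{end}]\gets\bb{0}$.
\item Form $\hat d_j$, $\hat{\bb{M}}[j,1:j-1]$, and $\hat\beta_j$ by \eqref{eq:data} and \eqref{eq:beta}.
\end{enumerate}
\item For each column $\bb{x}$ to the right of the panel, $\bb{x}\gets\mathtt{tail}(\mathtt{head}(\bb{x},r),r)$.
\end{enumerate}
The first $n$ rows now contain $\hat{\bb{R}}$.
\item Set $\hat{\bb{Q}}=\bb{I}_{m\times n}$. For $k=N:-1:1$, replace each column $\bb{x}$ of $\hat{\bb{Q}}$ in or to the right of panel $k$ by $\mathtt{head}^\top(\mathtt{tail}^\top(\bb{x},j),j)$. Here $j$ is the position of the column if it lies in the panel, and $j=r$ otherwise.
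\end{enumerate}
\end{algorithm}

The vectors $\bb{g}_j$ and $\bb{y}_j$ fit into the entries that they eliminate. Apart from $\bb{A}$ and $\hat{\bb{Q}}$, the algorithm needs $\cO(nr+\sqrt m)$ words, all in $\F_l$. We count additions and multiplications inside and outside inner products alike, omitting multiplications by $\pm1$.

\begin{lemma}\label{lem:cost}
{\tt mpSQR} computes $\hat{\bb{R}}$ in at most $F+2mnr+\cO(n^2r+mn)$ operations, and both factors in at most $2F+mnr+\cO(n^2r+mn)$ operations. Each count is at most $1+\cO(1/N)$ times that of {\tt mpHQR2}.
\end{lemma}
\begin{proof}
Let panel $k$ have width $r_k$ and tail length $p_k$. A call of {\tt head} costs $\cO(r^2)$, and a call of {\tt tail} costs $4p_kj+\cO(r^2)$. There are $\cO(Nn)$ calls, so the $\cO(r^2)$ terms total $\cO(n^2r)$. What remains is $4p_k\le4(m-i)$ operations for applying the $i$th tail reflection of the whole factorization to one column. Summing over reflections and columns gives at most $F+\cO(mn)$ for each factor.

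Forming $\hat{\bb{M}}$ costs at most $2p_kr_k^2+\cO(r_k^2\sqrt m)$ per panel, and $nr\sqrt m\le n^2r+mn$. All calls of {\tt hhvec} and all $\hat d_j$ and $\hat\beta_j$ cost $\cO(mn)$.

In step 2, the columns inside panel $k$ are still cardinal vectors, so their tails vanish. For them, step 1 of $\mathtt{tail}^\top$ needs no products with the $\bb{y}_i$, which saves at least $p_kr_k^2$ operations. The counts now follow from $\sum_kp_kr_k^2\le mnr$. The ratios follow from $F\ge\frac43mn^2$ and $r/n\le2/N$.
\end{proof}

The second inner product in {\tt split} repeats the partial sums of the first. Hardware that retains its accumulator after rounding can skip this repetition, and the count for both factors then drops to $2F+\cO(n^2r+mn)$.

\section{Mixed precision error analysis}\label{sec:analysis}
We bound the errors in forming a reflection and in applying $\bb{U}_j$ and $\bb{H}_j$, and then assemble the bound for the factorization. MP Setting~\ref{set:mp} is in force throughout, with any order of summation inside $\dotp$.

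\subsection{Errors within one panel}
\paragraph{Forming a reflection.}
The rounding of a stored HH vector defines a slightly different reflection, which is still exactly orthogonal. This error is therefore charged only to the column that the reflection eliminates.

\begin{lemma}\label{lem:form}
Let $\bb{x}$ have at most $m$ entries. The output of {\tt hhvec} satisfies $\|\hat{\bb{y}}\|\le1+\cO(u_l+mu_h)$ and, with $\hat{\bb{v}}=[1;\hat{\bb{y}}]$,
\[
\|\hat\sigma\bb{e}_1-\bb{P}_{\hat{\bb{v}}}\bb{x}\|\le\bigl(\tfrac{13}2u_l+\cO(u_l^2+mu_h)\bigr)\|\bb{x}\| .
\]
\end{lemma}
\begin{proof}
The case $\bb{x}=\bb{0}$ is trivial. Otherwise let $\sigma$, $\bb{y}$, and $\bb{v}=[1;\bb{y}]$ be the exact counterparts of \eqref{eq:hhvec}, so that $\bb{P}_{\bb{v}}\bb{x}=\sigma\bb{e}_1$ and $\|\bb{y}\|\le1$. The subtraction in $\nu$ involves no cancellation. Up to $\cO(u_l^2+mu_h)$, the relative errors in $\hat\sigma$, in $\nu$, and in each entry of $\hat{\bb{y}}$ are thus at most $\frac32u_l$, $\frac52u_l$, and $\frac72u_l$. This proves the first claim.

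Let $\phi$ be the angle between $\bb{v}$ and $\hat{\bb{v}}$. Since $\|\bb{y}\|/\|\bb{v}\|\le1/\sqrt2$,
\[
\|\bb{P}_{\hat{\bb{v}}}-\bb{P}_{\bb{v}}\|=2\sin\phi\le\frac{2\|\hat{\bb{v}}-\bb{v}\|}{\|\bb{v}\|}\le\frac{7}{\sqrt2}u_l+\cO(u_l^2+mu_h).
\]
Add the error in $\hat\sigma$ and use $7/\sqrt2<5$.
\end{proof}

In particular, $\|\bb{g}_i\|$ and $\|\bb{v}_i\|$ are $\cO(1)$, and $\frac12\le d_i\le1+\cO(u_l+mu_h)$.

\paragraph{Applying the head reflections.}
The head is held in pairs until all of its reflections have been applied, so it suffers only one error of order $u_l$.

\begin{lemma}\label{lem:head}
For $j\le r$, the output $\hat{\bb{x}}$ of $\mathtt{head}(\bb{x},j)$ satisfies
$\|\hat{\bb{x}}-\bb{U}_j\bb{x}\|\le(u_l+\cO(\omega_r))\|\bb{x}\|$.
The same bound holds for $\mathtt{head}^\top$ and $\bb{U}_j^\top$.
\end{lemma}
\begin{proof}
We first check \eqref{eq:beta}. Put $c=\frac12\bb{g}_i^\top\bb{g}_i$, so that $\frac12\le c=\cO(1)$, and put $\rho=1-c\beta'$. Lemma~\ref{lem:dot2} gives $\rho=\cO(u_l+\mu)$, and then \eqref{eq:dot} gives $\dotp(1-\hat c\beta')=\rho+\cO(\mu)$. Hence
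\[
\hat\beta_i=\beta'(1+\rho)+\cO(\mu)=\frac{1-\rho^2}{c}+\cO(\mu)=\beta_i+\cO(\mu),\qquad\sz{\hat\beta_i}=\cO(1).
\]

The tail is not touched, so we may assume that it is zero. Let $\bb{x}_i$ be the vector of values after $i$ reflections, and let $\sz{\bb{x}_i}$ be the vector of sizes. We show by induction that
\begin{equation}\label{eq:inv}
\|\bb{x}_i\|\le\tfrac54\|\bb{x}\|,\qquad\|\sz{\bb{x}_i}\|\le3\|\bb{x}\| .
\end{equation}
This holds for $i=0$. Assume it up to $i-1$. Two uses of Lemma~\ref{lem:dot2} give
\[
s=\bb{g}_i^\top\bb{x}_{i-1}+\cO(\mu\|\bb{x}\|),\qquad
\zeta=\beta_i\bb{g}_i^\top\bb{x}_{i-1}+\cO(\mu\|\bb{x}\|),\qquad\sz s+\sz\zeta=\cO(\|\bb{x}\|).
\]
The absolute sums in the $r$ updates form the vector $\sz{\bb{x}_{i-1}}+\sz\zeta|\bb{g}_i|$, whose norm is $\cO(\|\bb{x}\|)$. By Lemma~\ref{lem:dot2} again,
\[
\bb{x}_i=\bb{G}_i\bb{x}_{i-1}+\cO(\mu\|\bb{x}\|),\qquad\|\sz{\bb{x}_i}\|\le2\|\bb{x}_{i-1}\|+\cO(\mu\|\bb{x}\|),
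\]
with constants independent of $i$. It follows that $\bb{x}_i=\bb{U}_i\bb{x}+\cO(i\mu\|\bb{x}\|)$. Since $i\mu\le\omega_r\le c_0$, this proves \eqref{eq:inv} for $i$.

The final rounding adds at most $u_l\|\bb{x}_j\|$. The order of the reflections played no role.
\end{proof}

\paragraph{Applying the tail reflections.}
This step carries the leading part of the work. The vectors $\bb{x}$, $\bb{v}_i$, and $\bb{z}$ all have one word per entry, and Lemma~\ref{lem:bounded} keeps the $j$ rounding errors in $\bb{z}$ from adding up.

\begin{lemma}\label{lem:tail}
For $j\le r$, the output $\hat{\bb{x}}$ of $\mathtt{tail}(\bb{x},j)$ satisfies
$\|\hat{\bb{x}}-\bb{H}_j\bb{x}\|\le(13u_l+\cO(\omega_r))\|\bb{x}\|$.
The same bound holds for $\mathtt{tail}^\top$ and $\bb{H}_j^\top$.
\end{lemma}
\begin{proof}
Let $\bb{z}$ be the computed coefficient vector, and define
\[
t_i=\sum_{q<i}\bb{M}[i,q]z_q,\qquad\bb{f}=\bb{M}\bb{z}-\bb{V}^\top\bb{x},\qquad\text{so that }f_i=d_iz_i+t_i-\bb{v}_i^\top\bb{x}.
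\]
Since $|\bb{y}_i|^\top|\bb{y}_q|=\cO(1)$, Lemma~\ref{lem:dot2} gives $\hat{\bb{M}}[i,q]=\bb{M}[i,q]+\cO(\mu)$ and $\sz{\hat{\bb{M}}[i,q]}=\cO(1)$. A second use of that lemma gives
\begin{equation}\label{eq:t}
\hat t_i=t_i+\cO(\mu\|\bb{z}\|_1),\qquad\sz{\hat t_i}\le2|t_i|+\cO(\mu\|\bb{z}\|_1).
\end{equation}

Three roundings to $\F_l$ enter $z_i$ directly: one in the numerator, one in $\hat d_i$, and one in the division. By \eqref{eq:dot},
\[
(1+\theta_i)d_iz_i=\bb{v}_i^\top\bb{x}-\hat t_i+\cO\bigl(mu_h(\|\bb{x}\|+\sz{\hat t_i})\bigr),\qquad|\theta_i|\le3u_l+\cO(u_l^2+mu_h).
\]
Insert \eqref{eq:t} and use $|t_i|\le|f_i|+\cO(|z_i|+\|\bb{x}\|)$, which follows from the definition of $f_i$. This yields
\[
|f_i|\le\bigl(3u_l+\cO(u_l^2+mu_h)\bigr)|z_i|+\cO\bigl(\mu\|\bb{z}\|_1+mu_h\|\bb{x}\|\bigr)+\cO(mu_h)|f_i| .
\]
Move the last term to the left and take the 2-norm over $i\le j\le r$. With $\|\bb{z}\|_1\le\sqrt r\|\bb{z}\|$ and \eqref{eq:omega}, we obtain
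\begin{equation}\label{eq:f}
\|\bb{f}\|\le\bigl(3u_l+\cO(\omega_r)\bigr)\|\bb{z}\|+\cO(\omega_r)\|\bb{x}\| .
\end{equation}

Now $\bb{z}=\bb{M}^{-1}\bb{V}^\top\bb{x}+\bb{M}^{-1}\bb{f}$, so Lemma~\ref{lem:bounded} gives $\|\bb{z}\|\le2\|\bb{x}\|+2\|\bb{f}\|$. Substituting this into \eqref{eq:f}, we find
\[
\|\bb{f}\|\le\bigl(6u_l+\cO(\omega_r)\bigr)\|\bb{x}\|,\qquad\|\bb{z}\|=\cO(\|\bb{x}\|).
\]
By Lemma~\ref{lem:bounded} once more,
\begin{equation}\label{eq:Vz}
\|(\bb{x}-\bb{V}\bb{z})-\bb{H}_j\bb{x}\|=\|\bb{V}\bb{M}^{-1}\bb{f}\|\le\bigl(12u_l+\cO(\omega_r)\bigr)\|\bb{x}\| .
\end{equation}

Each entry of $\hat{\bb{x}}$ is one inner product of length at most $r+1$, and $\|\bb{V}\|_F=\cO(\sqrt r)$. Therefore
\[
\|\hat{\bb{x}}-(\bb{x}-\bb{V}\bb{z})\|\le u_l\|\bb{x}-\bb{V}\bb{z}\|+\cO(ru_h)\bigl(\|\bb{x}\|+\|\bb{V}\|_F\|\bb{z}\|\bigr)\le\bigl(u_l+\cO(\omega_r)\bigr)\|\bb{x}\| .
\]
Adding \eqref{eq:Vz} proves the bound. If we number both the reflections and the first $j$ rows in reverse order, then $\bb{H}_j^\top$ takes the form of $\bb{H}_j$ and $\mathtt{tail}^\top$ becomes {\tt tail}.
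\end{proof}

\subsection{Error of the factorization}
The three lemmas combine to give the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\bb{A}\in\F_l^{m\times n}$ with $m\ge n$ have any rank, let $1\le r\le n$ and $N=\lceil n/r\rceil$, and suppose that
\[
\varepsilon=\varepsilon(m):=14(N+1)u_l+C\bigl(nu_l^2+\sqrt{nN}\,mu_h\bigr)\le1 .
\]
Under MP Setting~\ref{set:mp}, the factors computed by {\tt mpSQR} satisfy \eqref{eq:def} with
\[
\eta=\exp(\varepsilon)-1\le\varepsilon+\varepsilon^2 .
\]
The same matrix $\bb{Q}$, or its transpose, can be applied to any $\bb{x}\in\F_l^m$ from the stored data with error at most $\eta\|\bb{x}\|$.
\end{theorem}
\begin{proof}
Take $C\ge1/c_0$, so that the lemmas apply. Let panel $k$ have width $r_k$, and let $\bb{X}^{(k)}_j$ be its matrix \eqref{eq:X}, extended by the identity on the rows above the panel. Write $\bb{X}^{(k)}=\bb{X}^{(k)}_{r_k}$ and define the orthogonal matrix
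\[
\bb{Q}^\top=\bb{X}^{(N)}\cdots\bb{X}^{(1)} .
\]
By the Cauchy--Schwarz inequality, $\sum_k\omega_{r_k}\le nu_l^2+\sqrt{nN}\,mu_h$.

Consider column $J$ of $\bb{A}$, and suppose that it is column $j$ of panel $k$. It passes through one call of {\tt head} and one of {\tt tail} for each of the first $k$ panels, followed by two calls of {\tt hhvec}. By Lemma~\ref{lem:form}, the last two steps apply $\bb{G}_j$ and $\bb{P}_j$, each with relative error at most $\frac{13}2u_l+\cO(u_l^2+mu_h)$. By \eqref{eq:X}, the exact transformations of all these steps multiply to
\[
\bb{Z}=\bb{X}^{(k)}_j\bb{X}^{(k-1)}\cdots\bb{X}^{(1)} .
\]
By Lemmas~\ref{lem:head} and~\ref{lem:tail}, the relative errors sum to at most
\[
\sum_{i=1}^N\bigl(14u_l+\cO(\omega_{r_i})\bigr)+13u_l+\cO(u_l^2+mu_h)\le\varepsilon
\]
if $C$ is large enough. Lemma~\ref{lem:chain} shows that the computed column $[\hat{\bb{R}}[:,J];\bb{0}]$ lies within $\eta\|\bb{A}[:,J]\|$ of $\bb{Z}\bb{A}[:,J]$.

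The computed column vanishes below row $J$, whereas the vectors of all remaining reflections vanish in rows $1:J$. These reflections therefore fix the computed column. Their product is $\bb{Q}^\top\bb{Z}^\top$, and applying it to both vectors gives the first inequality of \eqref{eq:def}.

The remaining reflections also fix $\bb{e}_J$, so $\bb{Q}\bb{e}_J=\bb{Z}^\top\bb{e}_J$. Step 2 of Algorithm~\ref{alg:main} evaluates this vector with one call each of $\mathtt{tail}^\top$ and $\mathtt{head}^\top$ for each of $k$ panels. The same lemmas give the second inequality. They also give the last assertion, for which each routine is called once per panel.
\end{proof}

\paragraph{Comparison with {\tt mpHQR2}.}
Since $N\le n$, the new bound never exceeds that of Theorem~\ref{thm:YFS} by more than a constant factor. For a single panel,
\[
\varepsilon=28u_l+C\bigl(nu_l^2+\sqrt n\,mu_h\bigr).
\]
By Lemma~\ref{lem:cost}, both factors then cost about $5mn^2$ operations when $m\gg n\gg1$, against $4mn^2$ for {\tt mpHQR2}. Any larger fixed $N$ gives an error of the same order, with relative overhead $\cO(1/N)$ for all shapes. In particular, for fixed $N$ the low precision terms stay small as long as $n\ll u_l^{-2}$, whereas Theorem~\ref{thm:YFS} needs $n\ll u_l^{-1}$.

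If $N$ is fixed, $nu_l\le1$, and $\sqrt n\,mu_h\le u_l$, then $\varepsilon=\cO(u_l)$. No algorithm with output in $\F_l$ can improve on this order when $m\ge2$. Indeed, let $\tau$ be the power of two with $u_l/2\le\tau^2\le u_l$, and take $\bb{A}[:,1]=\bb{e}_1+\tau\bb{e}_2$. The relative distance from $\sqrt{1+\tau^2}$ to $\F_l$ is at least $u_l/5$, and this is a lower bound for $\eta$ in \eqref{eq:def}.

\subsection{Tall-and-skinny QR}
The $L$-level TSQR algorithm \cite{DGHL,Mori} factors $2^L$ row blocks of $\bb{A}$ and merges the triangular factors pairwise. It forms $\hat{\bb{Q}}$ by applying the orthogonal factors of the nodes, from the root to the leaves, to $\bb{I}_{m\times n}$. With {\tt mpHQR2} at the nodes, the bound of \cite{YFS} has order $(L+1)nu_l+n(2^{-L}m+Ln)u_h$. Our improvement carries over.

\begin{corollary}\label{cor:tsqr}
Let $2^{-L}m\ge n$ be an integer, and use {\tt mpSQR} with panel width $r$ at every node of TSQR. If $\varepsilon_L:=\varepsilon(2^{-L}m)+L\,\varepsilon(2n)\le1$, then under MP Setting~\ref{set:mp} the columnwise error is at most $\exp(\varepsilon_L)-1$.
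\end{corollary}
\begin{proof}
The nodes of one level act on disjoint sets of rows, so their errors add in squares. By Theorem~\ref{thm:main}, each level applies one orthogonal matrix to every column with relative error at most $\exp(\varepsilon(m'))-1$. Here $m'=2^{-L}m$ at the leaves and $m'=2n$ elsewhere. The transposes of the same matrices are applied with the same accuracy when $\hat{\bb{Q}}$ is formed. Now use Lemma~\ref{lem:chain}.
\end{proof}

Table~\ref{tab:summary} collects the bounds. For the blocked algorithm {\tt mpBQR2} of \cite{YFS} we quote the bound derived in the text of that paper, whose low precision term is $N\tilde\gamma^{(l)}_{10r}$. For {\tt mpBQR3}, which factors its panels in high precision, we quote the bound as stated there. Our proofs use neither.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Algorithm & Stored in $\F_h$ & Terms in $u_l$ & Term in $u_h$\\ \hline\hline
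{\tt mpHQR2}, {\tt mpBQR2} \cite{YFS} & nothing & $nu_l$ & $nmu_h$\\
{\tt mpBQR3} \cite{YFS} & each panel & $Nu_l$ & $nmu_h$\\
HH QR in precision $h$, then rounded & everything & $u_l$ & $nmu_h$\\
{\tt mpSQR} (Theorem~\ref{thm:main}) & nothing & $Nu_l+nu_l^2$ & $\sqrt{nN}\,mu_h$\\ \hline
\end{tabular}
\caption{Columnwise error bounds, up to absolute constants.}\label{tab:summary}
\end{table}

\section{Worst-case examples}\label{sec:examples}
We now show that a better analysis of {\tt mpHQR2} cannot give these improvements. The examples use actual rounding to nearest, so they do not rely on an adversarial choice of rounding errors.

\begin{theorem}\label{thm:lower}
In MP Setting~\ref{set:mp}, suppose that inner products are summed recursively in order of increasing index, that ties are rounded to even, and that $u_h$ is a power of $4$, as in fp32. Let $\lambda=\max\{u_l,mu_h\}$, and assume $n\ge34$, $m\ge3n$, and $n\lambda\le1$. Then there is a matrix $\bb{A}\in\F_l^{m\times n}$ with orthogonal columns and $\kappa_2(\bb{A})\le\sqrt{1+\lambda}$ for which the factors computed by {\tt mpHQR2} satisfy \eqref{eq:def} only if
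\[
\eta\ge\frac{n\lambda}{13}\ge\frac{nu_l+nmu_h}{26}.
\]
\end{theorem}
\begin{proof}
We will choose mutually orthogonal vectors $\bb{t}_1,\dots,\bb{t}_{n-1}$ of equal length, supported in rows $n+1:m$, with $\lambda/3\le\|\bb{t}_k\|^2\le\lambda$. The columns of $\bb{A}$ are
\[
\bb{a}_k=-\bb{e}_{k+1}-\bb{t}_k\quad(k<n),\qquad\bb{a}_n=\bb{e}_1 .
\]
They are orthogonal, and $\kappa_2(\bb{A})\le\sqrt{1+\lambda}$. Put $\bb{v}_k=\bb{e}_k+\bb{a}_k$ and $\bb{b}_k=\bb{e}_k+\sum_{i<k}\bb{t}_i$. Our choice will make every $\bb{b}_k$ representable in $\F_l$ and will ensure that
\begin{equation}\label{eq:three}
\dotp(\bb{a}_k^\top\bb{a}_k)=1,\qquad\dotp(\bb{v}_k^\top\bb{a}_j)=0,\qquad\dotp(\bb{v}_k^\top\bb{b}_k)=1
\end{equation}
for all $k<n$ and $k<j<n$.

\emph{The run of the algorithm.} Suppose that before step $k<n$, columns $k$ through $n-1$ are unchanged and the last column is $\bb{b}_k$. This holds for $k=1$. The pivot entry of $\bb{a}_k$ is zero, so \eqref{eq:hhvec} and \eqref{eq:three} give $\hat\sigma=-1$, $\nu=1$, $\beta=1$, and the HH vector $\bb{v}_k$. By \eqref{eq:three}, columns $k+1$ through $n-1$ remain unchanged, and the last column becomes $\bb{b}_k-\bb{v}_k=\bb{b}_{k+1}$ exactly.

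Step $n$ therefore computes the norm of $\bb{b}_n$, where $\|\bb{b}_n\|^2\ge1+(n-1)\lambda/3$. All terms of this inner product are nonnegative, so
\[
\hat{\bb{R}}[n,n]^2\ge(1-u_h)^m(1-u_l)^3\|\bb{b}_n\|^2\ge(1-4\lambda)\Bigl(1+\frac{(n-1)\lambda}3\Bigr)\ge1+\frac{(n-17)\lambda}3\ge1+\frac{n\lambda}6 .
\]
Since $n\lambda\le1$, this gives $|\hat{\bb{R}}[n,n]|\ge1+n\lambda/13$. But $\|\bb{Q}^\top\bb{a}_n\|=1$ for every orthogonal $\bb{Q}$, which proves the bound on $\eta$. It remains to choose the $\bb{t}_k$.

\emph{Case 1: $\lambda=u_l$.} Let $\bb{t}_k=\tau\bb{e}_{n+k}$, where $\tau$ is the power of two with $u_l/2\le\tau^2\le u_l$. The sum $1+\tau^2$ is exact in $\F_h$ and rounds to $1$ in $\F_l$. The other two identities in \eqref{eq:three} hold because the $\bb{t}_k$ have disjoint supports.

\emph{Case 2: $\lambda=mu_h$.} Let $p$ be the largest power of two with $p\le m-n$, so that $p>m/3\ge n$. For $0\le i,q<p$ with binary digits $i_j$ and $q_j$, define the Walsh functions $w_i(q)=(-1)^{\sum_ji_jq_j}$. Set
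\[
\bb{t}_k[n+1+q]=\sqrt{u_h}\,w_{k-1}(q)\qquad(0\le q<p),
\]
with zeros elsewhere. These vectors are orthogonal, and $\|\bb{t}_k\|^2=pu_h\in[\lambda/3,\lambda]$. The entries of $\bb{b}_k$ below row $n$ are powers of two times integers of modulus at most $n\le1/u_l$, so they lie in $\F_l$.

In $\dotp(\bb{a}_k^\top\bb{a}_k)$, the term $1$ comes first. Each later term $u_h$ is lost, since $1+u_h$ rounds to $1$ in $\F_h$. This gives the first identity in \eqref{eq:three}.

Every multiple of $u_h$ in $[-1,1]$ lies in $\F_h$. The partial sums of $\bb{v}_k^\top\bb{a}_j$ are such multiples, because $pu_h\le1$. This inner product is therefore exact, which gives the second identity.

For the third, put $\ell=k-1$. The inner product starts with the term $1$ and continues with the terms $-u_h\psi(q)$, $q=0,\dots,p-1$, where
\[
\psi=w_\ell\sum_{i<\ell}w_i=\sum_{i<\ell}w_{i\oplus\ell}=\sum_{j:\,\ell_j=1}\psi_j,\qquad\psi_j:=\sum_{2^j\le i<2^{j+1}}w_i .
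\]
Here $\oplus$ is bitwise exclusive or, and we used that $i<\ell$ exactly when the leading binary digit of $i\oplus\ell$ is at a position where $\ell$ has a one. We have
\[
\psi_j(q)=(-1)^{q_j}\prod_{j'<j}\bigl(1+(-1)^{q_{j'}}\bigr).
\]
So $\psi_j$ vanishes except at the multiples of $2^j$, where it takes the values $2^j,-2^j,2^j,\dots$ in turn. Its partial sums lie in $\{0,2^j\}$, and its total is zero. The partial sums of $\psi$ are thus integers in $[0,\ell]$, and its total is zero. Every partial sum of the inner product is then a multiple of $u_h$ in $[0,1]$, and the computed result is exactly $1$.
\end{proof}

Case 1 does not depend on how accurately the reflections are formed. The exact reflection at step $k$ fixes $\bb{a}_j$ for $k<j<n$ and $\bb{t}_i$ for $i<k$, and it maps $\bb{e}_k$ to $(\bb{e}_{k+1}+\bb{t}_k)/\sqrt{1+\tau^2}$. Since $1-u_l/2<1/\sqrt{1+\tau^2}<1$, the updated last column still rounds to $\bb{b}_{k+1}$. Storing the columns after every reflection is thus enough to cause an error of order $nu_l$.

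Case 2 uses no rounding to $\F_l$ before the last step. The same proof, with $\lambda=mu_h$, applies to HH QR run entirely in precision $h$. The classical backward error bound of order $mnu$ \cite[Theorem 19.4]{Higham} is therefore attained in fp32 with recursive summation, for $n\ge34$, $m\ge3n$, and $mnu\le1$.

\section{Conclusion}
With low precision storage and high precision inner products, the standard HH algorithm can attain an error of order $nu_l+nmu_h$. Splitting each panel into a head and a tail reduces this to order $u_l+nu_l^2+\sqrt n\,mu_h$ for any fixed number $N$ of panels, in the same arithmetic and with relative overhead $\cO(1/N)$.

Some questions remain. We have not evaluated $C$, and we do not claim that the term in $u_h$ or the dependence on $N$ is optimal. We have counted operations but have not timed an implementation; in particular, step 1 of Algorithm~\ref{alg:tail} is a sequence of level-2 operations. Finally, like Theorem~\ref{thm:YFS}, our analysis excludes underflow. This assumption is more demanding here, because the second word of a pair is small. It matters more for fp16 than for a format with a wide exponent range such as bfloat16.

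\end{document}
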